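\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm i}

\title{When Score Equivalence Forces Gaussian Networks:\\
A Theorem for Nonparametric Priors on Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The BGe metric for learning Bayesian networks assumes multivariate normal data. We ask whether normality can be relaxed while parameter independence and score equivalence are kept. We assume no parametric family. The prior may be any law on positive, continuously differentiable densities that meets a tail and separability condition and that fixes in advance the expectation of no nonconstant function of a single variable. Consider the two-arc chains along which such a prior lets weak dependence pass, near a product density. We prove that no such chain joins a continuous variable to a discrete one, and that the continuous endpoints of all such chains are jointly normal with probability one, after fixed monotone transformations. In particular, under the same smoothness, tail and separability conditions, a prior whose support contains the normal densities can give no weight to any other density. Within this class, the Gaussian model cannot be enlarged by mixtures or by nonparametric perturbations.
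\end{abstract}

\section{Introduction}

Geiger and Heckerman (1994) derived the BGe metric from two kinds of assumptions. Those of the first kind are structural. The local distributions of a network are independent a priori, the prior for each depends only on the node and its parents, and equivalent structures receive equal scores. Those of the second kind are distributional: the data are normal and the prior is normal-Wishart. The authors noted that normality may be too restrictive, and pointed to mixtures as the usual remedy.

Geiger and Heckerman (2002), in the work closest to ours, showed that one distributional assumption is redundant. For three or more normal variables, a prior that has a density and obeys the structural assumptions must be normal-Wishart. They remarked that they knew of no sampling models, other than the normal and the multinomial, that obey these assumptions. Later metrics for richer models give up part of the structure. Gaussian process networks (Friedman and Nachman, 2000; Giudice et al., 2023) are not score equivalent. The metric of Heckerman and Geiger (1995) for mixed domains places the discrete variables first. The robust metric of Grzegorczyk (2026) factors over the nodes conditionally on case weights that all nodes share.

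In this paper, we give conditions under which normality itself follows from the structural assumptions. An answer for regular parametric families would miss the main candidates, because mixtures are singular and nonparametric models have infinite dimension. We therefore treat the sampling density as a random function. We require that it be smooth, that its tails be controlled, and that its one-variable margins be uncertain. We then show that a continuous variable is normal, on a suitable scale, whenever weak dependence can reach it from another continuous variable through a third.

Several earlier results are related. Barndorff-Nielsen and Koudou (1995) study natural exponential families in which a margin and the corresponding conditional vary freely. Our independence condition is the strong hyper Markov property of Dawid and Lauritzen (1993) for a complete graph. Doksum (1974) characterizes the Dirichlet process by independence over \emph{all} partitions of the sample space, whereas we use only the splits defined by the variables. Identifiability results such as those of Hoyer et al.\ (2009) and Bodik and Chavez-Demoulin (2023) prescribe a form for each conditional distribution, whereas we prescribe none.

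The proof has three steps. First, reversing one weak arc shows that the prior behaves like a conjugate prior in certain directions. Second, these directions fall into finite-dimensional spaces that are closed under conditioning. Third, a second arc forces one of the directions to be normally distributed.

\section{Belief Networks with Random Densities}

We consider variables $x_1,\ldots,x_n$ indexed by $N=\{1,\ldots,n\}$. A \emph{continuous} variable ranges over an open interval with Lebesgue measure. A \emph{discrete} variable ranges over a countable set with counting measure and the discrete topology. For a density $q$ and $A\subseteq N$, we write $q_A$ for the marginal density of $x_A$, $q[f]$ for the integral of $f$, and $E_q[f\mid x_A]$ for the conditional expectation. The \emph{tilt} of $q$ by $f$ is
\[
q\oplus f=qe^f/q[e^f].
\]

A Bayesian metric assigns to each network structure a prior on the positive continuous densities $p$ that factor according to that structure. The score of a database of complete cases is the prior expectation of its likelihood. Prior probabilities of structures play no role here.

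\begin{assumption}[Parameter Independence]\label{a:ind}
Under the prior for each structure, the $n$ local conditional densities are mutually independent random functions.
\end{assumption}

\begin{assumption}[Score Equivalence]\label{a:eq}
All complete structures give the same score to every database.
\end{assumption}

By Assumption~\ref{a:eq}, all complete structures define the same exchangeable sequence of cases. The mixing measure in de Finetti's theorem is unique, so they have the same prior on $p$. We call it \emph{the prior} and write $\EE$ for its expectation. For complex random variables we put $\Cov(X,Y)=\EE XY-\EE X\,\EE Y$. Applying Assumption~\ref{a:ind} to an ordering that begins with $A$, we obtain
\begin{equation}\label{e:ind}
p_A \text{ is independent of } p/p_A \qquad\text{for every } A\subseteq N.
\end{equation}
Our main theorem uses the two assumptions only through Equation~\ref{e:ind}.

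\section{A Characterization of Score-Equivalent Metrics}

To describe tails, we fix continuous functions $w_i(x_i)\ge1$ with compact sublevel sets, and put $w=\sum_i w_i$. The choice is free; $w_i=1+x_i^2$ suits normal densities and their mixtures. Let $B$ be the Banach space of continuous functions with
\[
\|f\|=\sup |f|/w<\infty,
\]
and define $B_2$ in the same way with $w^2$ in place of $w$. We use the same symbols for complex-valued functions. Put
\[
\Lambda(q)=\inf\{\lambda>0: q[e^{w/\lambda}]\le2\}.
\]
For a density of $x_A$, we use $\sum_{i\in A}w_i$ in place of $w$. Neighborhoods defined through exponential moments go back to Pistone and Sempi (1995).

\begin{assumption}[Smoothness and Tails]\label{a:tail}
Almost surely, $p$ is continuously differentiable in the continuous variables, and each $\log p_A$ lies in a fixed separable subset of $B$. Also, $\EE\,\Lambda(p)^2<\infty$.
\end{assumption}

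\begin{assumption}[Uncertain Margins]\label{a:marg}
If $f\in B$ depends on one variable and $p[f]$ is almost surely constant, then $f$ is constant.
\end{assumption}

The \emph{support} $\F_A$ is the set of densities $q$ of $x_A$ such that $\|\log p_A-\log q\|<\delta$ has positive probability for every $\delta>0$. We write $\F=\F_N$. By separability, $p_A\in\F_A$ almost surely.

We next define weak dependence. A \emph{base} is a product density $\mu=\mu_1\cdots\mu_n\in\F$ with $\Lambda(\mu)<\infty$. A function $h(x_i,x_j)\in B$ is a \emph{tangent} at $\mu$ if there are densities
\begin{equation}\label{e:tan}
q_l=\mu_i\mu_j e^{s_lh_l}\in\F_{\{i,j\}},\qquad 0<s_l\to0,\quad \sup_l\|h_l\|<\infty,\quad h_l\to h\text{ pointwise}.
\end{equation}
Let $h^\circ$ be $h$ centered in each argument under $\mu$. For distinct $i,j,k$, the chain $x_i-x_j-x_k$ \emph{transmits} if there are tangents $h(x_i,x_j)$ and $h'(x_j,x_k)$ at a common base such that
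\[
\int h^\circ(x_i,x_j)\,h'^\circ(x_j,x_k)\,\mu_j(x_j)\,dx_j\not\equiv0.
\]
In words, two weak arcs make the endpoints dependent to leading order. For example, weak linear regressions give the tangents $x_ix_j$ and $x_jx_k$, and the chain transmits. The definition involves only two sequences in the support, and imposes no manifold structure on it.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:ind} through~\ref{a:marg} hold. Let $G$ be the set of indices $i$ for which there is a transmitting chain $x_i-x_j-x_k$ with $x_k$ continuous. Then every variable in $G$ is continuous. Moreover, there are nonrandom, increasing, continuously differentiable bijections $t_i$ onto $\mathbb R$ such that, with prior probability one, $(t_i(x_i))_{i\in G}$ has a nonsingular multivariate normal distribution under $p$.
\end{theorem}

The rest of this section proves the theorem. We use the theorem of Marcinkiewicz (1939) in the following form: \emph{a random vector whose cumulant generating function is finite and polynomial near zero is normal.} The letter $C$ denotes nonrandom constants that may change from line to line.

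\subsection{Conjugate Pairs}

Call a density $q$ with $\log q\in B$ \emph{tame} if $|\log(q/\nu)|\le\delta w+C$ for some continuous product density $\nu$ that satisfies $\nu[e^{\varepsilon w}]<\infty$ with $\varepsilon>\delta\ge0$. Every base is tame, as is every density close enough to a base. A tame density has finite $\Lambda$.

\begin{proposition}\label{p:tame}
Let $q$ be tame. There are $r,C>0$ such that the following hold for every $A$ and every real $f$ with $\|f\|\le r$.
\begin{enumerate}
\item[(a)] The density $q\oplus f$ and its marginals are tame, and its conditional expectations of functions in $B_2$ are continuous. Also,
\[
\|\log E_q[e^f\mid x_A]\|\le C\|f\|,\qquad E_{q\oplus f}[w^2\mid x_A]\le Cw^2.
\]
\item[(b)] If $q\in\F$, then $q_A\in\F_A$, and $uq/q_A\in\F$ for every $u\in\F_A$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. We refer to the operation in (b) as \emph{splicing} $u$ into $q$.

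A \emph{contrast} $\zeta$ is a finitely supported real signed measure of total mass zero. Put
\[
\Phi_\zeta(p)=\exp(\ii\,\zeta[\log p]).
\]
The contrasts of $\log p$ determine $p$. By uniqueness of Fourier transforms, an integrable function of $p$ that is uncorrelated with every $\Phi_\zeta(p)$ is therefore almost surely constant.

Let $f$ be continuous and $g\in B_2$, both possibly complex. We call $(f,g)$ a \emph{conjugate pair} if
\begin{equation}\label{e:pair}
\ii\,\zeta[f]\ \EE\,\Phi_\zeta(p)=\Cov(\Phi_\zeta(p),\,p[g])\qquad\text{for every contrast }\zeta.
\end{equation}
The left side is the expected derivative of $\Phi_\zeta(p\oplus sf)$ at $s=0$. When $g$ is a multiple of $f$, Equation~\ref{e:pair} is the integration-by-parts identity behind the conjugate priors of Diaconis and Ylvisaker (1979), and the multiple is the effective sample size. A \emph{direction} is a real function that is the first member of a pair.

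The following facts are immediate.
\begin{itemize}
\item Pairs form a linear space, and constants may be added to either member.
\item The real and imaginary parts of a pair are pairs (replace $\zeta$ by $-\zeta$ and conjugate).
\item A continuous pointwise limit of pairs is a pair if the second members are bounded in $B_2$, because $\EE\,p[w^2]\le C\,\EE\Lambda(p)^2<\infty$.
\item If $f$ and $g$ depend only on $x_A$, it suffices to verify Equation~\ref{e:pair} for $p_A$. Indeed, $\Phi_\zeta(p)=\Phi_\zeta(p_A)\Phi_\zeta(p/p_A)$, and Equation~\ref{e:ind} applies.
\end{itemize}
The next theorem is proved in the Appendix.

\begin{theorem}\label{t:pairs}
Under Assumptions~\ref{a:ind} through~\ref{a:tail}, the following hold.
\begin{enumerate}
\item[(a)] Every direction lies in $B$ and is continuously differentiable in the continuous variables.
\item[(b)] If $q\in\F$ and $\Lambda(q)<\infty$, there is $r>0$ such that $q\oplus f\in\F$ for every direction $f$ with $\|f\|<r$.
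\item[(c)] If $(f,g)$ is a pair and $q\in\F$ is tame, then $(E_q[f\mid x_A],E_q[g\mid x_A])$ is a pair.
\end{enumerate}
\end{theorem}

We can now recover finite dimension, which we have not assumed.

\begin{theorem}\label{t:fin}
Under Assumptions~\ref{a:ind} through~\ref{a:tail}, fix $\alpha\in\mathbb C$. Let $U$ be the space of real parts of those $f\in B_2$ for which $(f,\alpha f)$ is a pair. Then $U$ is a finite-dimensional space of directions. It is closed under pointwise limits, and under $E_q[\,\cdot\mid x_A]$ for every $A$ and every tame $q\in\F$.
\end{theorem}

\begin{proof}
These functions $f$ form a closed subspace of $B_2$. By Theorem~\ref{t:pairs}(a) and the closed graph theorem, its unit ball is bounded in $B$ and has bounded derivatives on each compact box. The ball is thus equicontinuous on compact sets, and $|f|/w^2\le C/w$ is uniformly small outside large compact sets. By the Arzel\`a--Ascoli theorem, the ball is totally bounded, so the dimension is finite. Every finite-dimensional space of functions is closed under pointwise limits. The last claim is Theorem~\ref{t:pairs}(c).
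\end{proof}

\subsection{Networks with One Arc}

Let $h(x_i,x_j)$ be a tangent at a base $\mu$. Define $H:L^2(\mu_j)\to L^2(\mu_i)$ by
\[
Hf(x_i)=\int h^\circ(x_i,x_j)f(x_j)\mu_j(x_j)\,dx_j .
\]
Because $|h^\circ|\le C(w_i+w_j)$, this operator is Hilbert--Schmidt, and it maps $L^2(\mu_j)$ boundedly into $B$. The same is true of its adjoint $H^*$, with $i$ and $j$ exchanged.

The operator $H$ is a limit of conditional expectations. With $q_l$ as in Equation~\ref{e:tan}, we have
\begin{equation}\label{e:cond}
q_l(x_j\mid x_i)=\mu_j(x_j)e^{s_la_l},\qquad \sup_l\|a_l\|<\infty,\qquad a_l\to h^\circ+b(x_j)\text{ pointwise},
\end{equation}
for some function $b$. For large $l$, splicing $q_l$ into $\mu$ gives a tame member of $\F$, which we also call $q_l$. For $f\in B$ not depending on $x_i$, dominated convergence gives the pointwise limit
\begin{equation}\label{e:quot}
\frac{E_{q_l}[f\mid x_{N\setminus j}]-E_\mu[f\mid x_{N\setminus j}]}{s_l}\ \longrightarrow\ \int (h^\circ+b)f\,\mu_j\,dx_j .
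\end{equation}
Subtracting the $\mu_i$-average of this limit leaves $Hf$, where $H$ acts on the variable $x_j$.

\begin{proposition}\label{p:H}
Suppose that Assumptions~\ref{a:ind} through~\ref{a:tail} hold. If $f\in U$ does not depend on $x_i$, then $Hf\in U$. If $(f,g)$ is a pair of functions of $x_j$ with $g\in B$, then $(Hf,Hg)$ is a pair.
\end{proposition}

\begin{proof}
The first claim follows from Equation~\ref{e:quot} and Theorem~\ref{t:fin}. The second follows from Theorem~\ref{t:pairs}(c), once we bound the quotients for $g$ by $Cw_i$. Where $s_lw_i\le1$, we use
\[
|e^{s_la_l}-1|\le Cs_l(w_i+w_j)e^{Cs_lw_j}.
\]
Where $s_lw_i>1$, Jensen's inequality with a small fixed $\varepsilon$ gives
\[
E_{q_l}[w_j\mid x_i]\le\varepsilon^{-1}\log E_{q_l}[e^{\varepsilon w_j}\mid x_i]\le C(1+s_lw_i)\le 2Cs_lw_i .
\]
In both cases the bound follows for large $l$.
\end{proof}

So far we have not exhibited a nonconstant direction. The following identity supplies them. It comes from computing the covariance between the two margins of a weakly dependent density in two ways, once for each orientation of the arc. The computation is in the Appendix.

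\begin{theorem}[Arc Reversal]\label{t:rev}
Suppose that Assumptions~\ref{a:ind} through~\ref{a:tail} hold, and that $h(x_i,x_j)$ is a tangent. For each contrast $\eta$ on the values of $x_j$, the functions
\[
f_\eta(x_i)=\Cov\bigl(\Phi_\eta(p_j),\,p_j[h(x_i,\cdot)]\bigr),\qquad
g_\eta(x_i)=\ii\,\EE\Phi_\eta(p_j)\ \eta[h(x_i,\cdot)]
\]
lie in $B$ and form a conjugate pair.
\end{theorem}

\begin{theorem}\label{t:eig}
Under Assumptions~\ref{a:ind} through~\ref{a:marg}, let $\mathcal E$ be the real eigenspace of $HH^*$ for a positive eigenvalue. Every function in $\mathcal E$ is a direction. For some $\alpha$, the space $U$ of Theorem~\ref{t:fin} contains a nonzero function in $\mathcal E$.
\end{theorem}

\begin{proof}
Let $\lambda_1>\lambda_2>\cdots$ be the positive eigenvalues, with projections $P_1,P_2,\ldots$. Apply $(HH^*/\lambda_1)^m$ to $(f_\eta,g_\eta)$. By Proposition~\ref{p:H}, the results are pairs. They converge to $(P_1f_\eta,P_1g_\eta)$ in $L^2$, and hence in $B$, because $HH^*$ maps $L^2$ boundedly into $B$. The limit is therefore a pair. Subtracting it and repeating the argument, we find that $(Pf_\eta,Pg_\eta)$ is a pair, where $P$ projects onto the complexification $\mathcal E_{\mathbb C}$.

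The functions $Pf_\eta$ span $\mathcal E_{\mathbb C}$. Otherwise, some nonzero $S\in\mathcal E_{\mathbb C}$ would satisfy
\[
0=\mu_i[f_\eta S]=\Cov\bigl(\Phi_\eta(p_j),\,p_j[H^*S]\bigr)\qquad\text{for all }\eta.
\]
Then $p_j[H^*S]$ would be almost surely constant. By Assumption~\ref{a:marg}, the centered function $H^*S$ would vanish, which is impossible.

Consequently, there is a linear map $T$ of the finite-dimensional space $\mathcal E_{\mathbb C}$ such that every $(S,TS)$ is a pair. This proves the first claim. For the second, let $\alpha$ be an eigenvalue of $T$, and take the real or imaginary part of an eigenvector.
\end{proof}

\subsection{Networks with Two Arcs}

Let $\mathcal M$ be the set of $\nu\in\F_{\{1\}}$ with $\Lambda(\nu)<\infty$. It contains $p_1$ almost surely. For each $\nu\in\mathcal M$ and each base $\mu$, splicing shows that $\nu\mu_2\cdots\mu_n$ is a base.

\begin{theorem}\label{t:two}
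Suppose that Assumptions~\ref{a:ind} through~\ref{a:marg} hold, that $x_1-x_2-x_3$ transmits, and that $x_3$ is continuous. Then some nonconstant direction $u(x_1)$ is normally distributed under every $\nu\in\mathcal M$.
\end{theorem}

\begin{proof}
Let $h(x_1,x_2)$ and $h'(x_2,x_3)$ be tangents at $\mu$ with $HH'\ne0$. Let $q_l$ and $q'_l$ be their sequences, with scales $s_l$ and $s'_l$.

\smallskip
\emph{Step 1: a second tangent at $x_1$.} Fix a large $k$, and put $R(x_2,x_3)=\mu_2(x_2)q'_k(x_3\mid x_2)$. By splicing, $\mu_1R\,\mu_4\cdots\mu_n$ is a tame member of $\F$. Splice $q_l$ into it and marginalize to $(x_1,x_3)$. For large $l$, this gives
\[
\tilde q_l=\mu_1R_3\int e^{s_lh_l(x_1,x_2)}R(x_2\mid x_3)\,dx_2\ \in\F_{\{1,3\}}.
\]
Replace the factor $\mu_3$ of the base by $R_3$. Then $h$ is still a tangent. By Proposition~\ref{p:tame}(a), the sequence $\tilde q_l$ defines a tangent $\tilde h(x_1,x_3)$, with
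\[
\tilde h^\circ(x_1,x_3)=\int h^\circ(x_1,x_2)R(x_2\mid x_3)\,dx_2 .
\]
As $k\to\infty$, this function divided by $s'_k$ tends pointwise to the kernel of $HH'$. We may therefore choose $k$ so that its operator $\tilde H$ is nonzero. Because $\tilde H$ is $H$ composed with a conditional expectation, its range lies in the range of $H$.

Apply Theorem~\ref{t:eig} to $\tilde h$. We obtain a space $U$ and a nonzero centered function $S(x_1)\in U$ with
\[
S=Ha=\tilde Hb\qquad\text{for some } a\in L^2(\mu_2),\ b\in L^2(\mu_3).
\]
We take $a$ orthogonal to the null space of $H$.

\smallskip
\emph{Step 2: third cumulants.} Let $\nu\in\mathcal M$. For large $l$, splicing shows that the network
\[
\nu(x_1)\,q_l(x_2\mid x_1)\,\tilde q_l(x_3\mid x_1)\,\mu_4\cdots\mu_n
\]
is a tame member of $\F$. So are the three networks in which one or both conditionals are replaced by $\mu_2$ or $\mu_3$. In each of the four, $E[S\mid x_{N\setminus1}]$ lies in $U$.

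These four functions are values of the map $f\mapsto(\nu\oplus f)[S]$, which is analytic near zero in $B$. Take their mixed second difference, divide by $s_l^2$, and use Equation~\ref{e:cond}. In the pointwise limit, we obtain
\[
e(x_2,x_3)=\kappa_\nu\bigl(S,\ h^\circ(\cdot,x_2),\ \tilde h^\circ(\cdot,x_3)\bigr)\in U,
\]
where $\kappa_\nu$ is the joint third cumulant under $\nu$. By Fubini's theorem,
\begin{equation}\label{e:k3}
\mu[\,e(x_2,x_3)\,a(x_2)\,b(x_3)\,]=\kappa_\nu(S,S,S).
\end{equation}

Suppose that this number is zero for every $\nu\in\mathcal M$. By Theorem~\ref{t:pairs}(b), $\nu\oplus sS\in\mathcal M$ for small $s$. Hence $\log\nu[e^{sS}]$ has zero third derivative near $s=0$, and $u=S$ proves the theorem.

\smallskip
\emph{Step 3: an interaction of finite rank.} Otherwise, fix a function $e$ for which Equation~\ref{e:k3} is nonzero. Let $g(x_1,x_3)=He$, with $H$ acting on $x_2$. Then $g\neq0$, because $a$ is orthogonal to the null space of $H$. Also, $g$ is centered in $x_3$. Write $g_z=g(\cdot,z)$.

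By Proposition~\ref{p:H}, all the functions $(HH^*)^mg$, $m\ge0$, lie in $U$. Since $U$ has finite dimension, one nonzero polynomial in $HH^*$ annihilates every $g_z$. Each $g_z$ is also in the range of $H$. Thus all $g_z$ lie in a finite sum $V$ of eigenspaces of $HH^*$ with positive eigenvalues. By Theorem~\ref{t:eig}, $V$ consists of directions. Choose $z_1,z_2$ with
\[
u=g_{z_1}-g_{z_2}\ne0.
\]
This direction is centered, and so is nonconstant.

\smallskip
\emph{Step 4: normality.} Now let $\nu\in\mathcal M$ be arbitrary, and put $\psi(\theta)=\log\nu[e^\theta]$ for small $\theta\in V$. For small $\theta$ and $s$, the tilt of $\nu\mu_2\cdots\mu_n$ by $\theta+sg$ is a tame member of $\F$. Under it, $E[g\mid x_{N\setminus1}]$ lies in $U$. Derivatives in $s$ are pointwise limits of linear combinations, so
\begin{equation}\label{e:der}
z\mapsto(\partial_{g_z}^m\psi)(\theta)\quad\text{lies in }U\qquad\text{for all }m\ge1\text{ and all small }\theta.
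\end{equation}
Here $\partial_v$ is the derivative along $v\in V$.

Regard the symmetric algebra of $V_{\mathbb C}$ both as the constant-coefficient differential operators on $V$ and as the polynomials on the dual space $V_{\mathbb C}^*$. Let $\mathcal I_m$ consist of the homogeneous operators of degree $m$ that annihilate $\psi$. Then $\mathcal I=\bigoplus_{m\ge1}\mathcal I_m$ is an ideal.

Let $\xi\in V_{\mathbb C}^*$ be a zero of $\mathcal I$. On operators of degree $m$, evaluation at $\xi$ vanishes on the common kernel of the functionals $L\mapsto(L\psi)(\theta)$. It is therefore a linear combination of them. By Equation~\ref{e:der}, every power $z\mapsto\xi(g_z)^m$ lies in the finite-dimensional space $U+\ii U$. Hence $\xi(g_z)$ takes finitely many values. It is continuous in $z$, and $z$ ranges over an interval, so it is constant. Thus $\xi(u)=0$.

By Hilbert's Nullstellensatz, some power of $u$ lies in $\mathcal I$. That is, $\partial_u^m\psi=0$ for some $m$. Consequently $s\mapsto\psi(su)$ is a polynomial, and $u$ is normal under $\nu$ by Marcinkiewicz's theorem.
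\end{proof}

\subsection{Complete Networks}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For each $i\in G$, Theorem~\ref{t:two} gives a nonconstant direction $t_i(x_i)$ that is almost surely normal under $p$. Its variance is positive, so $x_i$ cannot be discrete.

By Theorem~\ref{t:pairs}(a), $t_i$ is continuously differentiable. Suppose that $t_i'(c)=0$. Because $p_i$ is positive and continuous, the probability under $p$ that $|t_i-t_i(c)|\le\delta$ would not be $O(\delta)$. A normal density is bounded, so this is impossible. Thus $t_i$ is strictly monotone, and we may take it to be increasing. Its range is $\mathbb R$.

Every $q\in\F$ is a pointwise limit of densities under which each $t_i$ is normal. By Scheff\'e's lemma, each $t_i$ is normal under $q$. Now take a realization $p\in\F$ with $\Lambda(p)<\infty$, and put
\[
\psi(\theta)=\log p\Bigl[\exp\sum_{i\in G}\theta_it_i\Bigr].
\]
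By Theorem~\ref{t:pairs}(b), $p\oplus\sum_i\theta_it_i\in\F$ for small $\theta$. Hence $\partial^3\psi/\partial\theta_i^3=0$ near zero for every $i\in G$. It follows that $\psi$ is a polynomial, and Marcinkiewicz's theorem gives joint normality. The distribution has a density, so it is nonsingular.
\end{proof}

\section{Metrics for Mixtures and Mixed Domains}

We first apply the theorem to models that extend the Gaussian one.

\begin{corollary}\label{c:mix}
Let $n\ge3$, let every variable range over $\mathbb R$, and suppose that Assumptions~\ref{a:ind} through~\ref{a:tail} hold with $w_i=1+x_i^2$. If $\F$ contains every normal density with parameters near $(0,I)$, then $p$ is almost surely a normal density.
\end{corollary}

\begin{proof}
If $p[f]$ is almost surely constant, then $q[f]$ has the same value for all these normal densities, by dominated convergence. The normal location family is complete, so Assumption~\ref{a:marg} holds. Each $x_ix_j$ is a tangent at the standard normal density, so $G=N$. Under that density, both $x_i$ and the increasing function $t_i(x_i)$ are normal. Therefore $t_i$ is affine.
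\end{proof}

For example, let $p$ be a mixture of two or more normal components. Give the weights, means $m_c$ and covariances $\Sigma_c$ a positive prior density, with $\EE(|m_c|^2+\operatorname{tr}\Sigma_c)^2<\infty$. The moment condition in Assumption~\ref{a:tail} then holds. So does separability, because $(\log p_A)/w$ extends continuously to the radial compactification of $\mathbb R^n$. When all components are close to one normal density, so is the mixture. Corollary~\ref{c:mix} shows that no such prior yields a metric with parameter independence and score equivalence.

The same reasoning applies to nonparametric priors of the form $p\propto\phi_{m,\Sigma}\,e^Z$. Here $\phi_{m,\Sigma}$ is a normal density with a prior as above, and $Z$ is an independent, uniformly bounded, continuously differentiable random function with zero in its support for the supremum norm. Such a prior can satisfy Equation~\ref{e:ind} only if $Z$ is almost surely a constant function.

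\begin{corollary}
Let $x_1$ be binary and let $x_2,x_3$ be real, with $w_i=1+x_i^2$. Under Assumptions~\ref{a:ind} through~\ref{a:tail}, $\F$ cannot contain all positive densities in which $(x_2,x_3)$ is normal given $x_1$.
\end{corollary}

\begin{proof}
If it did, Assumption~\ref{a:marg} would hold as before. The tangents $x_1x_2$ and $x_2x_3$ would make $x_1-x_2-x_3$ transmit, and $x_1$ would be continuous by Theorem~\ref{t:main}.
\end{proof}

Finally, we combine our theorem with that of Geiger and Heckerman (2002). They prove that, for $n\ge3$ normal variables, a prior that has a density on the mean and precision matrix and satisfies Equation~\ref{e:ind} is normal-Wishart. Recall that \emph{parameter modularity} requires the prior for a local density to depend only on the node and its parents.

\begin{corollary}
Suppose that Assumptions~\ref{a:ind} through~\ref{a:marg} and parameter modularity hold, and that $G=N$. Suppose also that the mean and precision matrix of $(t_i(x_i))_{i\in N}$ have a joint prior density. Then the metric is the BGe metric of the transformed database, multiplied by a factor that does not depend on the structure.
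\end{corollary}

\begin{proof}
By Theorem~\ref{t:main} and the result just quoted, the transformed cases are normal with a normal-Wishart prior. Each node with its parents occurs in some complete structure, so modularity determines every local prior. These are the BGe priors (for the corrected formula, see Kuipers et al., 2014). The remaining factor is the Jacobian of the transformation.
\end{proof}

The assumptions are consistent. With $w_i=1+x_i^2$, the BGe prior satisfies all four when its Wishart component has more than $n+3$ degrees of freedom. Smaller values are covered by the following observation. A posterior given complete cases satisfies Equation~\ref{e:ind} and has the same null sets as the prior. It therefore suffices that the moment condition in Assumption~\ref{a:tail} hold after some finite database has been observed.

\section{Summary and Future Work}

We have studied metrics with parameter independence and score equivalence, without assuming a parametric family. For priors on smooth densities with controlled tails and uncertain margins, the continuous endpoints of transmitting chains must be jointly normal after a change of scale. A user who wants a richer model in this class must give up one of the two structural assumptions.

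Some of our conditions are necessary. Histograms on a fixed grid with a Dirichlet prior show that some continuity of the densities is needed. The multinomial model shows that a continuous endpoint is needed. Independent variables, each with an arbitrary prior of its own, show that some dependence is needed. We do not know whether the tail condition or Assumption~\ref{a:marg} can be removed. Our theorem also says nothing about two-variable domains, or about priors whose support contains no product density or has no transmitting chain. A quantitative version, bounding how far a given mixture prior must depart from score equivalence, would be useful in practice.

\section*{References}
\begin{description}
\item Barndorff-Nielsen, O. E. and Koudou, A. E. (1995). Cuts in natural exponential families. \emph{Theory of Probability and Its Applications} 40.
\item Bodik, J. and Chavez-Demoulin, V. (2023). Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.
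\item Bogachev, V. I. (2010). \emph{Differentiable Measures and the Malliavin Calculus}. AMS.
\item Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Annals of Statistics} 21, 1272--1317.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Annals of Statistics} 7, 269--281.
\item Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. \emph{Annals of Probability} 2, 183--201.
\item Friedman, N. and Nachman, I. (2000). Gaussian process networks. \emph{UAI}.
\item Geiger, D. and Heckerman, D. (1994). Learning Gaussian networks. \emph{UAI}. arXiv:1302.6808.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. \emph{Annals of Statistics} 30, 1412--1440. arXiv:2105.03248.
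\item Giudice, E., Kuipers, J. and Moffa, G. (2023). A Bayesian take on Gaussian process networks. arXiv:2306.11380.
\item Grzegorczyk, M. (2026). A robust BGe score for Gaussian Bayesian network structure learning via scale mixtures. arXiv:2611.37633.
\item Heckerman, D. and Geiger, D. (1995). Learning Bayesian networks: a unification for discrete and Gaussian domains. \emph{UAI}. arXiv:1302.4957.
\item Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Sch\"olkopf, B. (2009). Nonlinear causal discovery with additive noise models. \emph{NIPS} 21.
\item Kuipers, J., Moffa, G. and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. \emph{Annals of Statistics} 42, 1689--1691.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift} 44, 612--618.
\item Mena, G. and Niles-Weed, J. (2019). Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}.
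\item Pistone, G. and Sempi, C. (1995). An infinite-dimensional geometric structure on the space of all the probability measures equivalent to a given one. \emph{Annals of Statistics} 23, 1543--1561.
\end{description}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:tame}]
Take $r=(\varepsilon-\delta)/3$. Uniformly in $\|f\|\le r$, we have
\[
|\log((q\oplus f)/\nu)|\le(\delta+r)w+C.
\]
Because $\nu$ is a product and $w$ is a sum, integrating over the variables outside $A$ gives the same bound for the marginal. It also gives $E_{q\oplus f}[e^{rw}\mid x_A]\le e^{Cw}$. The continuity claims follow by dominated convergence. Jensen's inequality yields
\[
|\log E_q[e^f\mid x_A]|\le\frac{\|f\|}{r}\log E_q[e^{rw}\mid x_A].
\]
Applied to the concave function $y\mapsto\log^2(e+y)$, it also yields the bound on the conditional expectation of $w^2$. This proves (a).

By (a), if $\log p$ is close to $\log q$, then $\log p_A$ is close to $\log q_A$, and $\log(p/p_A)$ is close to $\log(q/q_A)$. When $q\in\F$, each of these events has positive probability. By Equation~\ref{e:ind}, the last event is independent of the event that $\log p_A$ is close to $\log u$. This proves (b).
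\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pairs}]
It suffices to consider a real pair $(f,g)$. We disintegrate the prior along lines, as in the theory of differentiable measures (Bogachev, 2010).

Suppose that $f$ is nonconstant. Choose a contrast $\zeta_0$ with $\zeta_0[f]=1$. Put $\tau=\zeta_0[\log p]$, and let $\rho$ be $\log p-\tau f$ modulo constants. The contrasts $\zeta$ with $\zeta[f]=0$ satisfy $\zeta[\log p]=\zeta[\rho]$, and they determine $\rho$. Let $\beta=p[g]-\EE\,p[g]$. For such $\zeta$ and real $a$, Equation~\ref{e:pair} at $\zeta+a\zeta_0$ reads
\[
\EE\bigl[e^{\ii\zeta[\rho]}e^{\ii a\tau}(\ii a-\beta)\bigr]=0 .
\]
Let $\pi$ be the conditional law of $\tau$ given $\rho$. By uniqueness of Fourier transforms, for almost every $\rho$,
\begin{equation}\label{e:ode}
\pi'=-\beta\pi
\end{equation}
in the sense of distributions on $\mathbb R$. The right side is a finite measure, so $\pi$ has a density. By Equation~\ref{e:ode} again, this density is absolutely continuous and vanishes at infinity.

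\smallskip
(a) Because $\pi$ has no atoms, there are a function $\rho$ and two values of $\tau$ for which $\rho+\tau f$ is continuously differentiable and lies in $B$. Subtract the two. The claim for constant $f$ is trivial.

\smallskip
(b) Let $J$ be the set of $\tau$ for which $e^{\rho+\tau f+\varepsilon w}$ is integrable for some $\varepsilon>0$. By H\"older's inequality and (a), $J$ is an open interval. The law $\pi$ is concentrated on $J$, and $\beta$ is continuous there. By Equation~\ref{e:ode}, the density is positive throughout $J$. It tends to zero at both ends.

Let $q[e^{3rw}]<\infty$ and $\|f\|<r$. If $\|\log p-\log q\|<\delta<r$, then $p\oplus f$ corresponds to a point of $J$ on the line through $p$. Moreover, $\|\log(p\oplus f)-\log(q\oplus f)\|\to0$ uniformly as $\delta\to0$. Thus, for any open ball about $\log(q\oplus f)$, the line meets the ball in a nonempty open subset of $J$ with positive probability. Since the density is positive on $J$, the ball has positive probability.

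\smallskip
(c) Let $\Phi$ be bounded and measurable. Suppose that it is locally Lipschitz along each line, with bounded right derivative $\partial_f\Phi$. Integration by parts on $J$ gives
\begin{equation}\label{e:ibp}
\EE\,\partial_f\Phi=\Cov(\Phi,p[g]).
\end{equation}
This also holds for constant $f$, because $p[g]$ is then almost surely constant.

Fix a value $x^0$ of the variables outside $A$, and define the bounded operator $D$ on $B$ by $D\ell(x)=\ell(x)-\ell(x_A,x^0)$. Put $d=D\log p-D\log q$. This function is determined by $p/p_A$, and it moves linearly along each line. Where $\|d\|$ is small, $p$ and $q\oplus d$ have the same conditional given $x_A$. For a contrast $\zeta$ on $x_A$ and a small $\delta>0$, put
\[
\Phi_1=\Phi_\zeta(p_A)-\EE\Phi_\zeta(p_A),\qquad \Phi_2=\max(\delta-\|d\|,0).
\]
Take $\Phi=\Phi_1\Phi_2$, defined to be zero wherever $\Phi_2=0$. On the set $\|d\|\le2\delta$, we have
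\[
\partial_f\Phi_1=\ii\,\zeta\bigl[E_p[f\mid x_A]\bigr]\Phi_\zeta(p_A),
\]
which is bounded by Proposition~\ref{p:tame}(a). So Equation~\ref{e:ibp} applies. Both $\Phi_2$ and $\partial_f\Phi_2$ are functions of $d$, and so are independent of the centered variable $\Phi_1$. Therefore
\[
\EE\Bigl[\Phi_2\ \ii\,\zeta\bigl[E_p[f\mid x_A]\bigr]\Phi_\zeta(p_A)\Bigr]
=\EE\Bigl[\Phi_2\,\Phi_1\ p_A\bigl[E_p[g\mid x_A]\bigr]\Bigr].
\]
Divide by $\EE\Phi_2$, which is positive because $q\in\F$, and let $\delta\to0$. At each $x_A$, the two conditional expectations converge to those under $q$, uniformly over $\|d\|\le\delta$. They are bounded by $Cw^2$. Independence and dominated convergence now give Equation~\ref{e:pair} for $p_A$ and the functions $E_q[f\mid x_A]$ and $E_q[g\mid x_A]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rev}]
That $f_\eta,g_\eta\in B$ follows from $|h|\le C(w_i+w_j)$ and dominated convergence. Write $x=x_i$, $y=x_j$, $u=p_i$ and $v=p_j$. Fix $(x_0,y_0)$, and put
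\[
\Delta\ell(x,y)=\ell(x,y)-\ell(x,y_0)-\ell(x_0,y)+\ell(x_0,y_0).
\]
The log odds ratio $I=\Delta\log p_{\{i,j\}}$ is determined by $p(y\mid x)$, and also by $p(x\mid y)$. By Equation~\ref{e:tan}, the event
\[
\|I-s_l\Delta h_l\|<s_l/l
\]
has positive probability. Let $\EE_l$ and $\Cov_l$ refer to the prior conditioned on this event. By Equation~\ref{e:ind}, the conditioning changes neither the law of $u$ nor the law of $v$, and $u$ remains independent of $b=p(y\mid x_0)$. In particular, $L=\Lambda(u)+\Lambda(v)\ge1$ satisfies $\sup_l\EE_lL^2<\infty$.

Put $s=s_l$, so that $|I|\le Cs(w_i+w_j)$ on the event. Write
\[
p_{\{i,j\}}=uv\,e^{I-\varphi(x)-\chi(y)},\qquad u[\varphi]=v[\chi]=c,
\]
with $\varphi,\chi\in B$. We bound $\varphi$ and $\chi$ as one bounds potentials in entropic optimal transport (e.g., Mena and Niles-Weed, 2019). The mutual information $p[I]-2c$ is nonnegative, so $c\le CsL$. The margins impose, almost everywhere,
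\begin{equation}\label{e:sch}
e^{\varphi(x)}=v[e^{I(x,\cdot)-\chi}],\qquad e^{\chi(y)}=u[e^{I(\cdot,y)-\varphi}].
\end{equation}
Jensen's inequality gives $\varphi\ge-Cs(w_i+L)$ and $\chi\ge-Cs(w_j+L)$.

Suppose that $sL$ is below a small constant. We substitute these bounds into Equation~\ref{e:sch}, and use $\log v[e^{aw_j}]\le a\Lambda(v)$ for $0\le a\le1/\Lambda(v)$. This gives
\[
|\varphi|\le Cs(w_i+L),\qquad|\chi|\le Cs(w_j+L).
\]
Both sides of Equation~\ref{e:sch} are then continuous, so it holds everywhere. Expand its second identity at the finitely many points that support $\eta$. Writing $\eta I(x)=\eta[I(x,\cdot)]$, we obtain
\[
\eta[\chi]=u[\eta I]+O(s^2L^2).
\]
Since $I(x_0,\cdot)=0$, we have $\log b=\log v-\chi$ up to a constant. Hence
\begin{equation}\label{e:exp}
\Phi_\eta(v)-\Phi_\eta(b)=\ii\,\Phi_\eta(v)\,u[\eta I]+O(s^2L^2).
\end{equation}
Equation~\ref{e:exp} also holds when $sL$ is not small, because its left side is bounded and $|u[\eta I]|\le CsL$. In both cases, the left side is $O(sL)$.

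Let $\zeta$ be a contrast on $x$, and put $\Phi_0=\Phi_\zeta(u)-\EE\Phi_\zeta(u)$. Independence gives $\EE_l[\Phi_0\Phi_\eta(b)]=0$. Multiply Equation~\ref{e:exp} by $\Phi_0/s_l$ and take expectations. By dominated convergence under the fixed law of $u$,
\[
s_l^{-1}\Cov_l(\Phi_\zeta(u),\Phi_\eta(v))=\ii\,\EE_l\bigl[\Phi_0\,u[\eta\Delta h]\,\Phi_\eta(v)\bigr]+o(1).
\]
On the right, we may replace $\Phi_\eta(v)$ by $\Phi_\eta(b)$ with error $O(s_l\EE_lL^2)$. The expectation then factors, and $\EE_l\Phi_\eta(b)\to\EE\Phi_\eta(v)$. Also, $\eta\Delta h$ and $\eta h$ differ by a constant. Thus
\[
\lim_l s_l^{-1}\Cov_l(\Phi_\zeta(u),\Phi_\eta(v))
=\ii\,\EE\Phi_\eta(v)\,\Cov(\Phi_\zeta(u),u[\eta h])
=\Cov(\Phi_\zeta(u),u[g_\eta]).
\]

The conditioning event is the same for the reversed arc. Exchanging the roles of $x$ and $y$, we find that the same limit equals
\[
\ii\,\EE\Phi_\zeta(u)\,\Cov(\Phi_\eta(v),v[\zeta h])=\ii\,\zeta[f_\eta]\ \EE\Phi_\zeta(u),
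\]
where $\zeta h(y)=\zeta[h(\cdot,y)]$. Equating the two expressions gives Equation~\ref{e:pair} for $p_i$, and hence for $p$.
\end{proof}

\end{document}
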